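# What Free Exploration Is Worth: The Minimax Regret of Every Heterogeneous Population in Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers cooperative bandits in which an agent's mean reward from an arm is an unknown common value plus an offset known only to her. Agents with different offsets favor different arms, so they explore for one another. Existing matching bounds describe this benefit as the horizon tends to infinity at a fixed instance. We determine the minimax regret, up to logarithmic factors, for every population of offsets, every box of possible common values, and every horizon. The answer is an explicit minimum cut between arms that must be learned at a cost and agents who can wait for others to learn them. One algorithm attains it for all populations. Each agent uses only her own offsets and broadcasts logarithmically often per arm. As an application, consider $M$ agents, $K$ arms and $T$ rounds, with fixed offsets of size at most $h\le 1/10$. The smallest minimax regret of any such population is $\tilde\Theta(M+\min\{\sqrt{KMT},\,K\sqrt T+K/h\})$, and random offsets achieve it.

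## 1 INTRODUCTION

In a cooperative multi-armed bandit, $M$ agents choose among $K$ arms for $T$ rounds and share their observations. If the agents are identical, the minimax total regret is of order $M+\sqrt{KMT}$, up to logarithmic factors.

Wang et al. [2023] introduced a heterogeneous version, MA2B-HR, in which agent $i$ has mean reward $\mu_k+\nu^{(i)}_k$ from arm $k$. The vector $\mu$ is unknown, and the offsets $\nu^{(i)}$ are private. They call an arm *free* if it is optimal for some agent, and they prove that free arms contribute nothing to the coefficient of $\log T$ in the regret.

That result leaves open how much heterogeneity helps at a given horizon. The coefficient of $\log T$ is the same whether a free arm is favored by one agent or by most of them. It also ignores how many other agents are close to preferring that arm. Both effects can dominate the regret. For instance, if the offsets are small and $M\le K$, we show that heterogeneity improves the minimax regret by at most logarithmic factors.

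We therefore fix the population and ask for its minimax regret. The answer depends on two groups at each resolution $\rho$. An agent is *loyal* to an arm if she prefers it to all others by more than $\rho$. She is *undecided* about it if it is within $\rho$ of its best competitor. Loyal agents supply free samples, and undecided agents lose reward while they wait for them. The system can either pay about $1/\rho$ to learn an arm or let the undecided agents wait. We prove that the cheapest combination of these options, at the worst instance and resolution, together with the cost of the first round, determines the minimax regret.

### 1.1 CONTRIBUTIONS

**Complexity measure.** Section 2 defines a cut value $\Gamma^*$ and a first-round cost $V$. No assumption on gaps, margins or diversity is needed. The model allows both fixed offsets and offsets redrawn in each round.

**Algorithm design.** Section 3 presents `DoubtExp`, in which an agent explores in proportion to the loss she cannot currently avoid. She knows nothing about the other agents' offsets and makes $O(K\log T)$ broadcasts. Wang et al. [2023] had asked for an algorithm with sublinear communication.

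**Regret analysis.** Section 4 shows that $V+\Gamma^*$ is the minimax regret up to logarithmic factors. The lower bound holds even for a central planner who knows the population. We also prove a finite-time bound at each individual instance.

**The value of heterogeneity.** We evaluate the formula to find how far heterogeneity of a given size can reduce regret (Table 1).

Table 1: Minimax regret over $\mu\in[0,1]^K$, up to logarithmic factors, for $MT\ge K$ and $h\le1/10$.

| Population | Minimax regret |
|---|---|
| Identical agents (classical) | $M+\sqrt{KMT}$ |
| Any fixed offsets in $[0,h]$, with $M\le K$ | $\sqrt{KMT}$ |
| Most favorable fixed offsets in $[0,h]$ | $M+\min\{\sqrt{KMT},\,K\sqrt T+K/h\}$ |
| Every population | $V+\Gamma^*$ |

### 1.2 TECHNICAL COMPARISON TO THE PRIOR WORK

Yang et al. [2022] and Baek and Farias [2021] study agents restricted to subsets of the arms, and the latter identify the optimal coefficient of $\log T$. Wang et al. [2023] treat general offsets. Their finite-time bound has an additive term of order $M^2K^2(K+\delta^{-2})$, where $\delta$ is below every difference between two of an agent's means. This term is unbounded over instances and has no matching lower bound.

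Hao et al. [2020] prove related asymptotic results for linear contextual bandits. They observe that the optimal coefficient does not depend on the context probabilities, and they ask for a finite-time theory. We provide one for additive offsets. The general theory of Wagenmaker and Foster [2023] attains the asymptotic coefficient up to lower-order terms that depend on the minimum gap. The general minimax bounds of Foster et al. [2021] are separated by an estimation complexity that grows linearly with $K$ here.

Among works with random offsets, Goldenshluger and Zeevi [2009] is the closest. They obtain minimax rates for one unknown arm, over classes of distributions that satisfy a margin condition and make that arm optimal with probability bounded below. Schmit and Riquelme [2018] prove logarithmic regret for greedy users under a strong diversity assumption. To our knowledge, no earlier result characterizes the minimax regret separately for every population of offsets.

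Our proofs use several known ideas:

- The safe arm is the minimax-regret choice of Savage [1951]. The exploration probability is related to inverse-gap weighting [Abe and Long, 1999].
- The lower bound is an Assouad-type argument. It uses nested tight sets as in Fujishige [1980], entropic load balancing as in Agrawal et al. [2018], and the Gumbel representation of logit choice.
- The instance-dependent bound is self-bounding, in the spirit of Zimmert and Seldin [2021].
- The analysis of random offsets uses the shift property of Laplace noise, as in Kalai and Vempala [2005].

## 2 MODEL AND NOTATIONS

### 2.1 COOPERATIVE BANDITS WITH HETEROGENEOUS REWARDS

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. The unknown vector $\mu$ lies in a known box $\Theta=\prod_k[a_k,b_k]$, where $0\le b_k-a_k\le1$.

In each round, agent $i$ observes her *type* $\nu\in\mathbb R^K$, drawn independently from a distribution $P_i$. All agents then pull simultaneously. Arm $k$ pays $\mu_k+\nu_k$ plus independent $\mathcal N(0,1)$ noise. The *population* is the measure $P=\sum_iP_i$, which has total mass $M$.

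Point masses $P_i$ give MA2B-HR, and we then say that types are *fixed*. The case $M=1$ describes randomly arriving users. Sufficiently negative offsets represent unavailable arms. If the noise variance is $\sigma^2<1$, our upper bounds are unchanged and our lower bounds lose a factor $\sigma^2$ (multiply $\varepsilon$ by $\sigma^2$ in Appendix A).

We write $\beta=\ln(2KMT)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\beta$, and *dyadic* means an integer power of two.

### 2.2 PERFORMANCE METRICS

The *margin* and the *gap* of arm $k$ for type $\nu$ at a point $\theta$ are

$$g_k(\theta,\nu)=\theta_k+\nu_k-\max_{l\ne k}(\theta_l+\nu_l),\qquad \Delta_k(\theta,\nu)=(-g_k(\theta,\nu))_+ .$$

The regret $R_T(\mu)$ is the expected sum of the gaps at $\mu$ of all $MT$ pulls. For a box $B$, let

$$R_T^*(B)=\inf\ \sup_{\mu\in B}R_T(\mu).$$

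The infimum is over centralized policies that know every $P_i$ and observe all current types and the entire past.

### 2.3 NOTATIONS RELATED TO FREE EXPLORATION

**Definition 2.1 (Free learning time).** Fix $\theta$ and a resolution $\rho>0$. A type is *loyal* to arm $k$ if $g_k>\rho$, and *undecided* about $k$ if $|g_k|\le\rho$. Set

$$d_k=P(g_k>\rho),\qquad \tau_k=\min\Big\{T,\ \frac1{\rho^2d_k}\Big\}.$$

Thus $\tau_k$ is the time that loyal agents need to learn arm $k$ to accuracy $\rho$, capped at $T$.

**Definition 2.2 (Cut value).** For $E\subseteq\mathcal K$, let

$$\Gamma(\theta,\rho,E)=\min_{A\subseteq E}\Big\{\frac{|A|}{\rho}+\rho\int\max\{\tau_k:\ k\in E\setminus A,\ |g_k(\theta,\nu)|\le\rho\}\,dP(\nu)\Big\},\tag{1}$$

where $\max\emptyset=0$. Let $\Gamma^*$ be the supremum of (1) over all $\theta\in\Theta$, $\rho>0$ and $E$ such that $[\theta_k-5\rho,\theta_k+5\rho]\subseteq[a_k,b_k]$ for every $k\in E$.

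The arms in $A$ are learned at a cost. Every agent then loses $\rho$ per round until her remaining undecided arms have been learned for free. The choices $A=E$ and $A=\emptyset$ give

$$\Gamma(\theta,\rho,E)\le\min\{K/\rho,\ \rho MT\}\le\sqrt{KMT}.\tag{2}$$

**Definition 2.3 (Doubt).** For a box $B=\prod_k[L_k,U_k]$ and a type $\nu$, put $r_k=U_k-L_k$, $\ell_k=L_k+\nu_k$, $u_k=U_k+\nu_k$ and $\bar u=\max_ku_k$. Define

$$\operatorname{risk}(k)=\max_{\theta\in B}\Delta_k(\theta,\nu)=\Big(\max_{l\ne k}u_l-\ell_k\Big)_+,\qquad w(\nu,B)=\min_k\operatorname{risk}(k).$$

We call $w$ the *doubt*. The minimizer $k^\circ$ of smallest index is the *safe arm*. Let $V(B)=\int w(\nu,B)\,dP$ and $V=V(\Theta)$.

Shrinking the box cannot increase the doubt. An arm with $u_k=\bar u$ has risk at most $r_k$. Hence $w\le1$ for $B\subseteq\Theta$, and $V\le M$.

## 3 THE DOUBTEXP ALGORITHM

**High-level idea.** The agents maintain a common confidence box. Each agent pulls her safe arm with probability at least one half, which generates the free samples. She also proposes a nearly optimistic arm, and accepts it with a probability that keeps its expected cost below her doubt.

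**Algorithm 1: `DoubtExp` (for one agent).** Start with $B_1=\Theta$. In round $t$:

1. Compute the doubt $w$ and the safe arm $k^\circ$ from $B_t$ and the agent's own type.
2. If $w=0$, pull $k^\circ$. Otherwise set
$$\gamma=2^{\lceil\log_2w\rceil-7},\qquad \mathcal C=\{k:\ u_k\ge\gamma\lfloor\bar u/\gamma\rfloor\}.$$
Propose a uniformly random $k\in\mathcal C$. Pull it with probability $w/(4r_k)$, and otherwise pull $k^\circ$.
3. Subtract the offset from the reward. If the agent's own number of pulls of this arm is now a power of two, broadcast the number and sum of her unreported observations of it.
4. Form $B_{t+1}$ as follows. For each arm with $n_k\ge1$ reported observations of mean $\hat\mu_k$, intersect its interval with $[\hat\mu_k-2\sqrt{\beta/n_k},\ \hat\mu_k+2\sqrt{\beta/n_k}]$. Keep the old interval if the intersection is empty.

We call the arms in $\mathcal C$ *candidates*. A candidate satisfies $w\le\operatorname{risk}(k)\le r_k+\gamma$, and $\gamma<w/64$. Therefore

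$$w\le\operatorname{risk}(k)\le2r_k\qquad(k\in\mathcal C).\tag{3}$$

So the acceptance probability is at most $1/2$. If $\mu\in B_t$, the agent's expected regret given any proposal is at most $3w/2$. Each agent broadcasts at most $K(1+\log_2T)$ times.

**Remark 3.1 (Plain optimism is not enough).** Take $M=1$, $\nu=0$ and $\Theta=\{1-1/T\}\times[0,1]$. Always pulling arm 1 has regret at most 1. A rule that follows the largest valid upper confidence bound in $\Theta$ pulls arm 2 throughout when $\mu_2=1$, say with probability at least $3/4$. By Pinsker's inequality, it does so with probability at least $1/4$ when $\mu_2=1-T^{-1/2}$. Its regret there is $\Omega(\sqrt T)$.

## 4 THEORETICAL RESULTS

Complete proofs are in the appendices. We begin with the lower bound.

**Theorem 4.1 (Regret lower bound).** *For every population and horizon, the following hold.*

*(i) $R_T^*(B)\ge V(B)/4$ for every box $B$.*

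*(ii) Let $B$ have sides $[\theta_k-5\rho,\theta_k+5\rho]$ for $k\in E$ and $\{\theta_k\}$ for $k\notin E$. Then*

$$R_T^*(B)\ge\frac{c\,\Gamma(\theta,\rho,E)}{\ln(2K)\ln(2T)}.$$

**Theorem 4.2 (Minimax regret of every population).** *For every population, box $\Theta$ and horizon, the regret $R_T$ of `DoubtExp` satisfies*

$$c\Big(V+\frac{\Gamma^*}{\beta^2}\Big)\ \le\ R_T^*(\Theta)\ \le\ \sup_{\mu\in\Theta}R_T(\mu)\ \le\ C\big(\beta^4V+\beta^3\Gamma^*+1\big).$$

*In particular, $\sup_{\mu\in\Theta}R_T(\mu)\le C\beta^5R_T^*(\Theta)+C$.*

**Proof sketch and technical challenges.** For the lower bound, independent two-point perturbations with equal probabilities do not suffice. An agent with many undecided arms could stop searching as soon as she found one good arm. We instead attach prices to the arms and add Gumbel noise. The prices spread the agents' best arms so widely that few of them can be learned in time.

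For the upper bound, we extract a hard instance from the algorithm's own run. We choose the time and resolution at which doubt is most expensive. The proposals made around that time form a flow from types to arms. We then find one point of the confidence box at which a constant fraction of this flow joins undecided types to arms with few loyal agents. Every cut in (1) must pay for that flow.

**Remark 4.3 (Private offsets cost only logarithmic factors).** The benchmark $R_T^*$ allows full knowledge of the population and unlimited communication. `DoubtExp` knows only $K,M,T,\Theta$ and the agent's own type, and it never computes $\Gamma^*$.

The cut value also controls the regret at each instance.

**Theorem 4.4 (Instance-dependent upper bound).** *For every $\mu\in\Theta$, `DoubtExp` satisfies*

$$R_T(\mu)\le C\beta\sum_{\text{dyadic }\rho\le2}\Gamma(\mu,\rho,\mathcal K)+C\beta^2V+C.$$

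By Theorem 4.1(ii), every policy incurs the term for $\rho$, up to logarithmic factors, at some mean vector within $5\rho$ of $\mu$ in each coordinate.

**Remark 4.5 (Comparison to Wang et al. [2023]).** For one arm with $d$ loyal and $m$ undecided agents,

$$\Gamma(\theta,\rho,\{k\})=\min\Big\{\frac1\rho,\ \rho mT,\ \frac{m}{\rho d}\Big\}.$$

A single loyal agent makes the arm free in the asymptotic sense. The cut value falls only when loyal agents outnumber undecided ones. Because of their logarithmic factors, our bounds do not recover the bounded regret that Wang et al. prove at a fixed instance whose arms are all free.

**Theorem 4.6 (The value of heterogeneity).** *Let types be fixed, $\Theta=[0,1]^K$, $MT\ge K$ and $0<h\le1/10$. Put*

$$\Xi=M+\min\{\sqrt{KMT},\ K\sqrt T+K/h\}.$$

*(i) Every population with offsets in $[0,h]$ has $R_T^*(\Theta)=\tilde\Omega(\Xi)$.*

*(ii) Start from arbitrary offsets and add independent Laplace noise of scale $h$ to each, once, before play. With probability at least $1-e^{-\beta}$, `DoubtExp` has $\sup_\mu R_T(\mu)=\tilde O(\Xi)$ on the resulting population.*

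*(iii) The infimum of $R_T^*(\Theta)$ over populations with offsets in $[0,h]$ is $\tilde\Theta(\Xi)$.*

**Remark 4.7.** Up to logarithmic factors, such heterogeneity saves at most a factor $\max\{1,\sqrt{M/K}\}$. Random offsets of size $T^{-1/2}$ already achieve the best rate, even if $\mu$ is chosen after the offsets are drawn.

## 5 CONCLUSION

A single cut formula, together with the first-round cost, gives the minimax regret of every heterogeneous population up to logarithmic factors. Agents can attain it with little communication and without knowing one another's preferences. Two questions remain: whether the logarithmic factors can be removed, and whether the supremum defining $\Gamma^*$ can be approximated efficiently.

## A PROOF OF THEOREM 4.1

For (i), draw $\mu$ uniformly from the corners of $B$. The first-round choices are independent of $\mu$. With probability at least $1/4$, an agent's chosen arm is at its lower end and its rival with the largest $u_l$ is at its upper end. Her expected regret is therefore at least $w/4$.

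For (ii), margins and gaps are evaluated at $\theta$ unless stated otherwise. Let $\mathcal U(S)$ be the set of types undecided about some arm in $S$. Write $p(S)=P(\mathcal U(S))$ and $n=\rho^{-2}$.

**Step 1: Reduction to one time scale.** Set $S_0=E$. For $j=1,\dots,\lfloor\log_2T\rfloor$, let $E_j=\{k\in S_{j-1}:\tau_k\ge2^j\}$, and let $S_j$ maximize $n|S|-2^jp(S)$ over $S\subseteq E_j$.

Take $A=\bigcup_j(E_j\setminus S_j)$ in (1). Comparing $S_j$ with $E_j$ gives $n|E_j\setminus S_j|\le2^jp(S_{j-1})$. If $k\in E\setminus A$ and $j$ is the last index with $k\in S_j$, then $\tau_k\le2^{j+1}$. Hence

$$\Gamma(\theta,\rho,E)\le4\rho\sum_{j\ge0}2^jp(S_j).$$

It suffices to prove $R_T^*(B)\ge c\rho2^jp(S_j)/\ln(2K)$ for each $j$.

For $j=0$, moving an undecided arm by $\pm5\rho$ shows that $w(\nu,B)\ge4\rho$ on $\mathcal U(E)$, so (i) applies. Now fix $j\ge1$ and write $S=S_j$, $t=2^j$, $Y=p(S)$ and $\kappa=n/t$. The definitions of $E_j$ and $S_j$ give

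$$d_k\le\kappa\quad(k\in S),\qquad p(S)-p(S\setminus D)\le\kappa|D|\quad(D\subseteq S).\tag{4}$$

For the rest of this proof, sums over arms range over $S$, and integrals over types range over $\mathcal U(S)$.

**Step 2: Prices.** Let $\eta=\rho/(20\ln(2K))$. For $z\in[0,2\rho]^S$, define

$$v_k(\nu)=e^{-(\Delta_k+z_k)/\eta},\qquad \pi_k=\frac{v_k}{\sum_lv_l},\qquad y_k=\int\pi_k\,dP.$$

Choose $z$ to minimize $\int\eta\ln\sum_kv_k\,dP+\kappa\sum_kz_k$. The partial derivatives are $\kappa-y_k$. Thus $z_k=2\rho$ when $y_k>\kappa$, and $z_k=0$ when $y_k<\kappa$.

Let $z_{\min}(\nu)$ be the least price among the arms in $S$ about which $\nu$ is undecided. Since $\pi$ has entropy at most $\ln K$,

$$\sum_k\pi_kz_k\le\min_k(\Delta_k+z_k)+\eta\ln K\le z_{\min}+3\rho/2.$$

Apply (4) to $D=\{k:z_k>x\}$ and integrate over $x>0$. This gives $\int z_{\min}\,dP\le\kappa\sum_kz_k$. Consequently,

$$2\rho\sum_k(y_k-\kappa)_+=\sum_k(y_k-\kappa)z_k\le3\rho Y/2.$$

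Since $\sum_ky_k=Y$, we obtain

$$\sum_k\min\{y_k,\kappa\}\ge Y/4.\tag{5}$$

**Step 3: The prior.** Set $\mu_k=\theta_k$ outside $S$. Independently for each $k\in S$, draw a fair coin and a standard exponential variable $X_k$. Let $G_k$ be $-\eta\ln X_k$ clipped to $[-\rho/2,\rho/2]$. According to the coin, arm $k$ is

$$\text{low: }\ \mu_k=\theta_k-2\rho,\qquad\text{or high: }\ \mu_k=\theta_k+4\rho-z_k+G_k.$$

Then $\mu\in B$. Let $\Omega$ be the event that no clipping occurs. A union bound gives $\Pr(\Omega^c)\le(2K)^{-9}\le2^{-18}$.

Fix $\nu\in\mathcal U(S)$. We define two events for each $k\in S$.

- Let $W_k$ be the event that $2X_k/v_k<X_l/v_l$ for all $l\in S\setminus\{k\}$. These events are disjoint, and $\Pr(W_k)\ge\pi_k/2$.
- The type $\nu$ has at least two arms with gap at most $\rho$. Fix one other than $k$, and let $O_k$ be the event that it is not low. This event is independent of $W_k$ and has probability at least $1/2$.

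If $O_k$ holds and $k$ is low, pulling $k$ costs at least $\rho$.

If $W_k\cap\Omega$ holds and $k$ is high, pulling any other arm costs at least $\eta/2$. To see this, measure values relative to the type's best value at $\theta$. The high value of $l\in S$ is $4\rho+\eta\ln(v_l/X_l)$, so $k$ beats every other arm of $S$ by $\eta\ln2$. Its value is also at least the high value of an undecided arm, which is at least $\rho/2$. Arms outside $S$ have value at most zero.

Let $\xi_{-k}$ collect the coins and exponentials of the arms other than $k$. Define

$$\phi_k(\nu)=\Pr(W_k\cap O_k\cap\Omega\mid\xi_{-k}),\qquad \Phi_k=\min\Big\{\kappa,\int\phi_k\,dP\Big\}.$$

We claim that

$$\sum_k\mathbb E\Phi_k\ge2^{-14}Y.\tag{6}$$

Put $D_k=\int\Pr(W_k\cap O_k\mid\xi_{-k})\,dP$, so that $\mathbb ED_k\ge y_k/4$. We have

$$\Pr(W_k\mid\xi_{-k})\le\min\Big\{1,\ \frac{v_k}2\min_{l\ne k}\frac{X_l}{v_l}\Big\}.$$

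The inner minimum is exponential with rate $\sum_{l\ne k}v_l$. Treating $\pi_k\ge1/2$ and $\pi_k<1/2$ separately shows that the right side has $L^2$ norm at most $2\pi_k$. Minkowski's inequality gives $\|D_k\|_2\le2y_k$. The Paley–Zygmund inequality then gives $\Pr(D_k\ge y_k/8)\ge2^{-8}$.

By (5), $\sum_k\mathbb E\min\{\kappa,D_k\}\ge2^{-13}Y$. Because the $W_k$ are disjoint, inserting $\Omega$ loses at most $2^{-18}Y$. This proves (6).

**Step 4: Few arms can be learned.** Let $\varepsilon=2^{-22}$ and $t'=\lceil\varepsilon t\rceil\le T$. Fix a policy, and let $\bar R$ be its Bayes regret in the first $t'$ rounds. We may assume $\bar R\le\varepsilon\rho tY$, since otherwise we are done.

Let $e_k$ be the expected number of pulls of $k$ before round $t'$, given $\xi_{-k}$ and given that $k$ is low. By (4), loyal types contribute at most $\varepsilon n$. Call the remaining contribution $e_k'$.

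Types in $\mathcal U(S)$ make at most $\varepsilon tY$ pulls in these rounds, in expectation. Any other type that is not loyal to $k$ has $g_k<-\rho$, and so pays more than $\rho$ for pulling $k$ when it is low. Since each arm is low with probability $1/2$,

$$e_k\le\varepsilon n+e_k',\qquad \sum_k\mathbb Ee_k'\le2(\varepsilon tY+\bar R/\rho)\le4\varepsilon tY.\tag{7}$$

Given $\xi_{-k}$ and $X_k$, the low and high values of $\mu_k$ differ by at most $6.5\rho$. The Kullback–Leibler divergence from the low history to the high history before round $t'$ is therefore at most $22\rho^2e_k$. By Pinsker's inequality, their total variation distance is at most $\sqrt{11\rho^2e_k}\le1/4+11\rho^2e_k$.

Current types are independent of the history. So the arm $J$ pulled in any of the first $t'$ rounds by an agent of given type satisfies

$$\Pr{}_{\rm low}(J=k)+\Pr{}_{\rm high}(J\ne k)\ge(3/4-11\rho^2e_k)_+ .$$

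For a type in $\mathcal U(S)$, Step 3 shows that this pull costs at least

$$\frac\eta4\sum_k\mathbf 1_{W_k\cap O_k\cap\Omega}\big(\mathbf 1\{k\text{ low},J=k\}+\mathbf 1\{k\text{ high},J\ne k\}\big).$$

The event $W_k\cap O_k\cap\Omega$ does not involve the coin of arm $k$. Average over the prior, sum over agents and rounds, and use (6), (7), $\Phi_k\le\kappa$ and $\rho^2\kappa t=1$:

$$\bar R\ge\frac{\eta t'}8\sum_k\mathbb E\big[\Phi_k(3/4-11\rho^2e_k)\big]\ge\frac{\eta t'}8\,(2^{-15}-44\varepsilon)Y\ge\frac{c\rho tY}{\ln(2K)}.\qquad\blacksquare$$

## B PROPERTIES OF A RUN

Write $w_t(\nu)$, $\mathcal C_t(\nu)$ and $r_k(t)$ for the quantities determined by $B_t$. They are defined for every type, whether or not it arrives in round $t$.

Let $\lambda_k(t)$ be the expected number of pulls of $k$ in round $t$ given the past, and let $\Lambda_k(t)=\sum_{s<t}\lambda_k(s)$. Let $\hat R$ be the sum over rounds of the expected regret given the past, so that $R_T(\mu)=\mathbb E\hat R$.

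**Lemma B.1.** *With probability at least $1-1/(MT)$, for all $k$ and all $t\le T+1$,*

$$\mu\in B_t,\qquad r_k(t)^2\Lambda_k(t)\le66\beta.\tag{8}$$

*The complementary event contributes at most 4 to $R_T(\mu)$.*

*Proof.* Unreported observations affect no decision, so their noise can be generated when they are reported. Thus $\hat\mu_k$ is the mean of an initial segment of an i.i.d. sequence. A union bound over arms and sample sizes shows that all intervals are valid, except with probability $2KMTe^{-2\beta}\le1/(2MT)$.

Let $N_k(t)$ count the pulls of $k$ before round $t$. At least half of them have been reported, so $r_k(t)^2N_k(t)\le32\beta$ when the intervals are valid. The process $\exp(\Lambda_k/2-N_k)$ is a supermartingale. By Ville's inequality, $\Lambda_k\le2N_k+2\beta$ for all arms and rounds, except with probability $Ke^{-\beta}=1/(2MT)$. Since $r_k\le1$, (8) follows.

Finally, by (3), a pulled arm has gap at most 2 throughout $B_t\subseteq\Theta$. Its gap at $\mu$ is therefore always at most 4. ∎

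From now on we fix a run satisfying (8). Let $q_t(\nu,k)$ be the probability of proposing $k$, taken to be zero when $w_t=0$. Call round $t$ *final* for $k$ if $r_k(t+1)\le x<r_k(t)$ for some dyadic $x$. Let $q_t'=q_t\mathbf 1\{t\text{ is not final for }k\}$.

For dyadic $x$, applying (8) just after the last round in the following sum gives

$$\sum_{t\text{ not final for }k,\ r_k(t)\in(x,2x]}\lambda_k(t)\le66\beta/x^2.\tag{9}$$

A final round may contain many simultaneous pulls. The next lemma controls these rounds.

**Lemma B.2.** *Fix a type and a dyadic $\rho\le1/2$. The rounds with $w_t\in(\rho,2\rho]$ split into at most 130 intervals, called stages, within each of which $\mathcal C_t$ can only shrink. Summed over these rounds,*

$$\sum_{t,k}(q_t-q_t')\le C\ln(2K)\ln(2/\rho).$$

*Proof.* These rounds form an interval on which $\gamma=\rho/64$. Let $k^\circ$ be the safe arm in the first of them, and let $y$ be the value of $\ell_{k^\circ}$ in that round. The boxes are nested, so throughout the interval $\bar u\ge y$, and $u_l\le y+2\rho$ for $l\ne k^\circ$.

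The cutoff $\gamma\lfloor\bar u/\gamma\rfloor$ is nonincreasing and exceeds $y-\gamma$. While it exceeds $y+2\rho$, the only candidate is $k^\circ$. Afterwards it takes at most 129 values, and $\mathcal C_t$ can only shrink while it is constant.

Within a stage, order the candidates by the time they leave, latest first. The $j$th is always proposed with probability at most $1/j$. By (3), a candidate has width above $\rho/2$, so it has at most $\log_2(2/\rho)$ final rounds as a candidate. Summing over $j$ and over stages proves the bound. ∎

## C PROOF OF THEOREM 4.2

The lower bound follows from Theorem 4.1. For the upper bound, let $m_t(\rho)=P(w_t>\rho)$. Choose a round $t$ and a dyadic $\rho$ that maximize

$$Z=t\rho\,m_t(\rho),$$

and put $Y=m_t(\rho)$.

Doubts below $1/(MT)$ contribute $O(1)$ to the regret. There are $O(\beta)$ larger dyadic levels, and each contributes $O(Z/s)$ in round $s$. Thus

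$$\hat R\le\frac32\sum_s\int w_s\,dP\le C(1+\beta^2Z).\tag{10}$$

If $Z=0$ or $\rho\le(KMT)^{-2}$, then $\beta^2Z\le C$. If $t\le C_1\beta^2$, where $C_1$ is a large absolute constant, then $Z\le t\rho\,m_1(\rho)\le C_1\beta^2V$. In the remaining case we prove $Z\le C\beta\Gamma^*$, which suffices by (10).

**Step 1: A flow of proposals.** Set $\delta=\rho/32$, $t_1=\lceil t/4\rceil$ and $t_2=\lceil t/2\rceil$. Maximality of $Z$ gives

$$m_{t_2}(4\rho)\le Y/2,\qquad m_{t_1}(\delta)\le128Y.\tag{11}$$

Hence types of mass at least $Y/2$ have doubt in $(\rho,4\rho]$ throughout $[t_2,t]$. Each of them has at most 260 stages there.

Choose 600 disjoint windows of $H=\lfloor t/1200\rfloor$ consecutive rounds in $[t_2,t]$. By averaging, some window lies within a single stage for every type in a set $I$ of mass at least $Y/4$. Let $t_3$ be its first round, and define

$$f(\nu,k)=\mathbf 1_I(\nu)\sum_{s=t_3}^{t_3+H-1}q_s'(\nu,k).$$

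If $f(\nu,k)>0$, then $k\in\mathcal C_{t_3}(\nu)$. Moreover,

$$H/2\le\sum_kf(\nu,k)\le H\quad(\nu\in I),\qquad \int f(\nu,k)\,dP\le C_2\beta/\rho^2\tag{12}$$

for an absolute constant $C_2$. The first statement follows from Lemma B.2 when $C_1$ is large, because $\ln(2/\rho)\le2\beta$.

For the second, suppose a type in $I$ proposes $k$ during the window while $r_k(s)\in(x,2x]$, with $x$ dyadic. Then $x\ge\rho/2$, and the proposal is accepted with probability at least $\rho/(8x)$. By (9), the flow into $k$ is at most $\sum_{x\ge\rho/2}(8x/\rho)\,66\beta/x^2=O(\beta/\rho^2)$.

**Step 2: A point at which the flow is undecided.** Work in the box $B_{t_3}$, and put $\theta^0_l=\max\{L_l,U_l-\rho/2\}$. For a pair with $f(\nu,k)>0$, define the threshold

$$z=\max_{l\ne k}(\theta_l^0+\nu_l)-\nu_k.$$

It has three properties.

- We have $z>L_k+\rho/2$, because $\operatorname{risk}(k)>\rho$ and $\theta_l^0\ge U_l-\rho/2$.
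- We have $z<U_k-\rho/2+\delta$. Indeed, every arm satisfies $\bar u-\ell_l\ge\operatorname{risk}(l)>\rho$, so $\theta_l^0+\nu_l\le\bar u-\rho/2$. Also $\bar u<u_k+\gamma\le u_k+\delta$.
- Either $z\le L_k+4\rho$ or $z\ge U_k-4\rho$. If $k$ is the safe arm, then $z+\nu_k\le\ell_k+w$. Otherwise $z+\nu_k\ge\ell_{k^\circ}\ge u_k-w$.

For each arm carrying flow, let $\mathcal Q_k$ consist of the points $U_k-\rho/2-j\delta$, for integers $j\ge0$, that are at least $L_k+\rho/4$ and lie within $5\rho$ of $L_k$ or $U_k$. Then $|\mathcal Q_k|\le C$, and each threshold of arm $k$ is within $\delta$ of a point of $\mathcal Q_k$.

Form a random point $\theta$ from $\theta^0$ as follows. Independently for each arm carrying flow, keep its coordinate with probability $1/2$, and otherwise replace it by a uniform point of $\mathcal Q_k$. Coordinates only decrease. So $|g_k(\theta,\nu)|\le\delta$ whenever arm $k$ receives a point within $\delta$ of $z$ and a rival attaining $z$ is left unchanged. This has probability at least an absolute constant.

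We can therefore fix $\theta\in B_{t_3}$ such that the pairs with $|g_k(\theta,\nu)|\le\delta$ carry total flow

$$F\ge c_1tY,$$

where $c_1>0$ is an absolute constant. Discard all other flow. Every arm that still carries flow has $\theta_k$ at distance at least $\rho/4>5\delta$ from both ends of its interval.

**Step 3: These arms have few loyal agents.** Compute $d_k$ and $\tau_k$ at $(\theta,\delta)$. Write $d_k=d_k'+d_k''$, where $d_k'$ counts the loyal types with $w_{t_1}\le\delta$.

Consider such a type in a round $s\in[t_1,t_3)$. Since $\theta\in B_s$, every arm other than $k$ has risk above $\delta\ge w_s$. So $k$ is its safe arm and is pulled with probability at least $1/2$. There are at least $t/5$ such rounds, and an arm carrying flow has $r_k(t_3)\ge\rho/2$. By (8), each such arm satisfies

$$d_k'\le C\beta/(t\rho^2).$$

A type is loyal to at most one arm, so (11) gives $\sum_kd_k''\le128Y$. Remove the arms with $d_k''>C_3\beta/(t\rho^2)$. By (12), they carry at most $128C_2tY/C_3$ units of flow. This is at most $F/2$ for a large absolute constant $C_3$.

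Let $E$ be the set of remaining arms that carry flow. Then $\tau_k\ge ct/\beta$ on $E$, and $(\theta,\delta,E)$ is admissible in Definition 2.2.

**Step 4: Every cut is large.** For $A\subseteq E$, let $m_A$ be the mass of types undecided about some arm of $E\setminus A$. By (12),

$$F/2\le C_2\beta|A|/\rho^2+t\,m_A.$$

The value of this cut in (1) is therefore at least

$$\frac{|A|}\delta+\delta\,\frac{ct}\beta\,m_A\ \ge\ \frac{c\rho F}\beta\ \ge\ \frac{cZ}\beta.$$

Thus $Z\le C\beta\Gamma^*$. Lemma B.1 and (10) complete the proof. ∎

## D PROOF OF THEOREM 4.4

Margins are now evaluated at $\mu$. By (3), every candidate has $g_k\ge-2r_k$. If $g_k>2r_k$, every other arm has risk above $w$. In that case $k$ is both safe and optimal, so proposing it causes no regret. Hence

$$\hat R\le\frac32\sum_{t,k}\int w_tq_t\,\mathbf 1\{|g_k|\le2r_k(t)\}\,dP.$$

Replacing $q_t$ by $q_t'$ changes the right side by at most $C\beta^2V+C$. Indeed, doubts below $1/(MT)$ contribute $O(1)$. By Lemma B.2, each larger dyadic level $\rho<w_1(\nu)$ contributes at most $C\rho\beta^2$ for type $\nu$, and these terms sum geometrically.

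After this replacement, let $Q_{k,\rho}$ be the contribution of arm $k$ in rounds with $2r_k(t)\in(\rho/2,\rho]$, for dyadic $\rho\le2$. Since $\int w_tq_t\,dP\le4r_k(t)\lambda_k(t)$, (9) gives

$$Q_{k,\rho}\le C_4\beta/\rho.\tag{13}$$

Compute $\tau_k$ at $(\mu,\rho)$. Call $(k,\rho)$ *late* if $r_k(t+1)>\rho/4$ for some round $t\le T$ with $t>C_5\beta\tau_k$, where $C_5=1056+4C_4$.

*Pairs that are not late.* Fix $\rho$, and let $A$ attain $\Gamma(\mu,\rho,\mathcal K)$. For $k\in A$, use (13). For $k\notin A$, only rounds $t\le C_5\beta\tau_k$ and types undecided about $k$ contribute, and these have $w_t\le\rho$. Since $\sum_kq_t\le1$, the total for this $\rho$ is at most $C\beta\,\Gamma(\mu,\rho,\mathcal K)$.

*Late pairs.* Let $\hat R_k$ be the part of $\hat R$ incurred by types whose unique optimal arm is $k$. If round $t$ witnesses lateness, then $\tau_k<T$, so $td_k>C_5\beta/\rho^2$. However, (8) gives $\Lambda_k(t+1)\le1056\beta/\rho^2$. A loyal type loses more than $\rho$ whenever it does not pull $k$. Therefore

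$$\hat R_k\ge(C_5-1056)\beta/\rho=4C_4\beta/\rho.$$

Summing (13) geometrically over the late resolutions of arm $k$ gives at most $\hat R_k/2$. All late pairs together thus contribute at most $\hat R/2$. Move this term to the left side and apply Lemma B.1. ∎

## E PROOF OF THEOREM 4.6

**Part (i).** Every risk on $\Theta$ is at least $1-h$, so $V\ge0.9M$. We give two lower bounds on $\Gamma^*$.

First take $\theta_k=1/2$ for all $k$, and $\rho=\max\{h,\frac1{10}\sqrt{K/(MT)}\}\le1/10$. Every agent is undecided about every arm, and none is loyal. Hence

$$\Gamma^*\ge\min\{K/\rho,\rho MT\}\ge c\min\{K/h,\sqrt{KMT}\}.$$

Next let $x=\frac12\min\{1,M/K\}$. Maximize $\sum_{i,k}y_{ik}\nu_k^{(i)}$ over nonnegative $y$ such that $\sum_ky_{ik}=1$ for every agent and $\sum_iy_{ik}=x$ for every $k\ge2$. By linear programming duality, there is a $\theta$ at which $k$ is optimal for $i$ whenever $y_{ik}>0$.

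Every arm, including arm 1, receives positive mass. So the coordinates of $\theta$ differ by at most $h$, and after a common shift they lie in $[0.45,0.55]$.

For $k\ge2$ we have $y_{ik}\le x<1$, so $k$ is no agent's unique optimum. Thus $\tau_k=T$, and $g_k=0$ whenever $y_{ik}>0$. Any set of $j$ such arms has at least $xj$ undecided agents. The choices $E=\{2,\dots,K\}$ and $\rho=1/(20\sqrt{xT})$ are admissible because $xT\ge1/2$. They give

$$\Gamma^*\ge(K-1)\min\{1/\rho,\rho xT\}\ge c\min\{K\sqrt T,\sqrt{KMT}\}.$$

Theorem 4.2 now proves (i).

**Part (ii).** By Theorem 4.2, (2) and $V\le M$, it suffices to show that $\Gamma^*\le C(K/h+K\sqrt{\beta T})$. By (2), we need only consider $1/(MT)\le\rho\le h$.

Given $(\theta,\rho)$, round $\rho$ and every $\tau_k\in[1/M,T]$ up to dyadic numbers $\rho'$ and $\tau_k'$. Round $\theta$ to a point $\theta'$ on a grid of mesh $\rho'/2$. The triple $(\theta',\rho',\tau')$ lies in a deterministic set of size at most $e^{CK\beta}$. For each triple in this set, define

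$$X=\sum_i\max\{\tau_k':|g_k(\theta',\nu^{(i)})|\le2\rho'\},\qquad D=\sum_{i,k}\tau_k'\,\mathbf 1\{g_k(\theta',\nu^{(i)})>2\rho'\}.$$

Shifting the Laplace noise in coordinate $k$ shows that $\Pr(g_k\ge-2\rho')\le e^{4\rho'/h}\Pr(g_k>2\rho')$. Hence $\mathbb EX\le C(\rho'/h)\,\mathbb ED$.

Both $X$ and $D$ are sums over agents of independent variables in $[0,2T]$. By Chernoff bounds and a union bound, with probability at least $1-e^{-\beta}$ every triple satisfies

$$X\le2\,\mathbb EX+CTK\beta,\qquad \mathbb ED\le2D+CTK\beta.$$

Rounding changes each margin by at most $\rho'$. For the triple obtained from $(\theta,\rho)$, we therefore have $\Gamma(\theta,\rho,E)\le\rho X$ and $D\le2\sum_k\tau_kd_k\le2K/\rho^2$. It follows that

$$\Gamma(\theta,\rho,E)\le CK/h+C\rho TK\beta.$$

Use this bound when $\rho\le(\beta T)^{-1/2}$, and use $\Gamma\le K/\rho$ otherwise.

**Part (iii).** The lower bound is (i). For the upper bound, start with all offsets equal to $h/2$ and apply (ii) with scale $h/(4\beta)$. With positive probability, its conclusion holds and every offset stays in $[0,h]$. ∎
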